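# A Time–Redundancy Tradeoff for Memory-Assisted Universal Coding of Compound Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressor that has memorized enough packets from a mixture of $K$ sources can code a new packet with about $\log K$ bits of redundancy, if it is told which source produced each memorized packet. We ask what can be done efficiently without these labels. Let $M$ be the product of the packet length $n$, the alphabet size $k$ and the number of contexts. For every $2\le r\le n$, we give a scheme that uses time and memory $K^{O(1)}M^{O(r)}$ and has redundancy $O(rK^{1/r}\log nk)$. It applies to all mixtures of product sources. It also applies to mixtures of Markov and other context-based sources under a coverage condition: roughly, each context of a packet appears comparably often in another packet of the same source with constant probability. No separation, rank or mixing condition is needed. Without coverage, the redundancy is $O(\sqrt{nrK^{1/r}}\log nk)$.

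Conversely, for $K\ge16^r$ and $n\ge(rK^{1/r})^4$, every statistical query algorithm with $n^{r/4}$ queries of tolerance $n^{-r/8}$ has worst-case redundancy $\Omega(rK^{1/r})$. This holds even for binary product sources, and for stationary first-order Markov sources that satisfy the coverage condition. For product sources our scheme can itself be run on statistical queries. The tradeoff in that model is thus determined up to a constant in the exponent and a logarithmic factor.

## I. Introduction

A short packet says little about the statistics of its source, so universal compression of a single packet carries a large overhead. Beirami, Sardari and Fekri [1] proposed to remove it by letting the encoder and the decoder share a memory of earlier packets. They modeled the server as a compound source, in which each packet comes from one of $K$ unknown sources. They bounded the gain of memory when the source index, or label, of every memorized packet is known. For the unlabeled case they proposed a clustering heuristic and left its optimality open.

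Later work [2] showed that clustering is asymptotically optimal for almost all parameter values, when the source dimension is bounded and the packets grow long. In that limit each packet identifies its source. Memory is needed most in the opposite situation, where one packet is too short to estimate anything and the sources may overlap.

The present paper treats this finite-length problem under a computational budget. We address three questions.

1. How small a redundancy can be reached in polynomial time from an unlabeled memory, without separation between the sources?
2. Can an efficient scheme match the scheme that knows the labels?
3. How does the redundancy fall as the budget grows?

For product sources in the statistical query model, we find that a budget $n^{\Theta(r)}$ buys redundancy about $rK^{1/r}$. Polynomial resources therefore reach $K^{\varepsilon}$ for every fixed $\varepsilon>0$, up to a logarithmic factor, but they do not reach the $\log K$ of the labeled scheme. The algorithm and the statistical query converse both extend to Markov sources that satisfy a coverage condition.

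The scheme does not cluster the memory. It trains one sequential predictor until its errors pass a list of low-degree tests, and memorized packets indicate where to run those tests. Its guarantee for a source requires only that the source make up a given fraction of the traffic. The remaining traffic may be arbitrary.

## II. Background Review and Motivation

Let $\mathcal A$ be an alphabet of size $k\ge2$, and let packets be strings $x\in\mathcal A^n$. Logarithms are in base 2. Fix a known, polynomial-time computable *context function* $\kappa$ from prefixes to a set $\mathcal S$ of size $S$, and put $M=nkS$. A source is a table $\theta=(\theta_s)_{s\in\mathcal S}$ of distributions on $\mathcal A$, with
$$\mu_\theta(x)=\prod_{t=1}^n\theta_{\kappa(x^{t-1})}(x_t).$$
This includes Markov sources, tree sources and Bayesian networks of known structure. The choice $\kappa(x^{t-1})=t$ gives *product sources*, whose symbols are independent with position-dependent laws.

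With unlimited computation, missing labels cost little: Bayesian mixture codes learn a compound source from polynomially many packets [3]. Efficient methods have needed more.

- The algorithms of [4], [5] for mixtures of product sources have running times whose exponent is polynomial in $K$.
- Those of [6], [7] for mixtures of Markov chains assume rank conditions, or separation and mixing.
- Minimizing the empirical entropy over clusterings is APX-hard on worst-case data [8].

The closest algorithmic results concern list-decodable mean estimation and moment-based clustering [9]–[11]. For distributions with suitably certified moments, they achieve squared Euclidean error $K^{O(1/r)}$ in time $n^{O(r)}$ for fixed $r$. For binary product sources with all probabilities bounded away from 0 and 1, those methods already yield a redundancy bound of the shape proved here. Our upper bound is new in treating relative entropy with arbitrary probabilities and alphabets, and in allowing dependent symbols. Its proof is different and uses no semidefinite programming.

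On the hardness side, decision trees and sparse parities are known obstacles to learning product mixtures accurately [4], [5]. A hidden parity, however, costs a compressor only one bit per packet. We use a hidden linear code to obtain a power of $K$. Linear codes were used earlier to prove hardness of predicting hidden Markov models [12], and our Fourier estimate follows the approach of [13]. The converse contrasts with the case of Gaussian location mixtures, for which polynomial-time algorithms are known [14], [15].

## III. Redundancy with an Unlabeled Memory

The memory and the new packet are drawn independently from
$$P=\sum_{i=1}^Kp_i\mu_i,$$
where the weights $p_i$ and the sources $\mu_i$ are unknown. From the memory, the encoder and the decoder compute the same sequential probability assignment $Q$. Arithmetic coding then uses $\log(1/Q(x))$ bits, up to an additive 2. As in [1], redundancy is measured against the source that generated the packet:
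$$R(Q)=\sum_ip_iD(\mu_i\|Q).$$
We compare three kinds of schemes.

- **Labeled memory** (UcompCM in [1]). One predictor is trained per label, and the $K$ predictors are mixed. Standard estimators give expected redundancy at most $\log K+1$ with polynomial time and memory.
- **Unlabeled memory.** The scheme sees only the packets, and its running time is limited.
- **Statistical queries** [16]. The scheme adaptively submits functions $\varphi:\mathcal A^n\to[-1,1]$. For each, an oracle returns $\mathbf E_P\varphi$ with an arbitrary error of at most $\tau$, the *tolerance*.

We next define coverage. Position $t$ of a packet occupies the *slot* $z_t=(s,m)$ if $s=\kappa(x^{t-1})$ and this is the $m$-th occurrence of the context $s$. The $n$ slots of a packet are distinct. Let $N_s$ be the total number of occurrences of $s$. A slot $(s,m)$ is *$\gamma$-covered* under $\mu$ if
$$\mu(N_s\ge m/2)\ge\gamma .$$
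Let $U_\gamma(\mu)$ be the expected number of positions whose slots are not $\gamma$-covered. The coverage condition is that $U_\gamma(\mu)=O(1)$ for a constant $\gamma$. It holds in the following cases.

- Every product source has $U_1=0$.
- A Bayesian network with in-degree at most $d$ and all conditional probabilities at least $c$ has $U_{c^d}=0$. Here the context consists of the position and the values of its parents.
- If each $N_s$ lies within $\mathbf EN_s/3$ of its mean except with probability $1/(nS)$, then $U_{1/2}\le1$. This is the case for a stationary ergodic Markov source once its state counts concentrate.

## IV. Results on the Price of Missing Labels

All implicit constants below are absolute.

### A. Achievability

**Theorem 1.** *Given integers $2\le r\le n$ and $N\ge M$, there is an algorithm with the following properties. It uses $N^{O(1)}M^{O(r)}$ time and independent packets from an arbitrary distribution $P$ on $\mathcal A^n$. It outputs a probability assignment $Q$ whose conditional probabilities are computable within the same time bound.*

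*Fix a source $\mu=\mu_\theta$ and numbers $p,\gamma\in[1/N,1]$ such that $P\ge p\mu$ pointwise. Put $\Lambda=rp^{-1/r}$. With probability at least $1-2^{-N}$,*
$$D(\mu\|Q)=O(\log nk)\cdot\min\Big\{\frac{\Lambda}{\gamma^2}+U_\gamma(\mu),\ \sqrt{n\Lambda}\Big\}.$$

**Corollary 2.** *Let $P$ be any mixture of $K$ sources, let $\gamma\in(0,1]$, and take $N=\lceil MK/\gamma\rceil$. With probability at least $1-K2^{-N}$,*
$$R(Q)=O(\log nk)\cdot\min\Big\{\frac{rK^{1/r}}{\gamma^2}+\sum_ip_iU_\gamma(\mu_i),\ \sqrt{nrK^{1/r}}\Big\}.$$

Under coverage, the first bound depends on the packet length only through a logarithm. For product sources, access to individual packets can be dispensed with.

**Theorem 3.** *For mixtures of $K$ product sources and $2\le r\le n$, redundancy $O(rK^{1/r}\log nk)$ is achieved, with probability at least $1-K2^{-MK}$, by a randomized statistical query algorithm. Its time, number of queries and inverse tolerance are $K^{O(1)}(nk)^{O(r)}$.*

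### B. Converse

**Theorem 4.** *Let $r\ge2$, $K\ge16^r$ and $n\ge(rK^{1/r})^4$. Consider any randomized algorithm that makes at most $n^{r/4}$ statistical queries of tolerance $n^{-r/8}$ and outputs a distribution $Q$. There are a mixture of at most $K$ binary product sources and a valid oracle for which*
$$\mathbf E\,R(Q)\ge rK^{1/r}/30 .$$
*The same holds for mixtures of stationary irreducible first-order Markov sources on $2n$ symbols, each with $U_{1/5}=0$.*

The converse places no limit on the algorithm's running time or on the form of $Q$.

**Corollary 5.** *In the range of Theorem 4, the following holds for binary product sources.*

- *Redundancy $O(rK^{1/r}\log n)$ is achievable with $n^{O(r)}$ queries of tolerance $n^{-O(r)}$. The factor $\log n$ can be dropped if $K^{1/r}\ge\log^2n$.*
- *Worst-case expected redundancy below $rK^{1/r}/30$ requires $n^{\Omega(r)}$ queries or tolerance $n^{-\Omega(r)}$.*

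*Proof.* In this range $K\le n^{r/4}$, so Theorems 3 and 4 apply. To drop the logarithm, use Theorem 3 with $2r$ in place of $r$. ∎

Taking $n=K$ and $r$ a large constant shows that no statistical query scheme with polynomial resources achieves redundancy $K^{o(1)}$. In particular, no such implementation of clustering matches the labeled scheme.

## V. Calibration for Memory-Assisted Compression

The construction alternates between two steps. Given a list of rough partial tables, called anchors, we train a predictor whose loss is about the square root of the error of the best anchor. Running this predictor on memorized packets then produces better anchors.

The training step is the multicalibration procedure of Hébert-Johnson, Kim, Reingold and Rothblum [17]. The new ingredients are the choice of tests and the anchor recursion.

### A. Predictors and loss

A predictor $q$ assigns a distribution $q_t=q_t(\cdot\mid x^{t-1})$ to every prefix. Put $\eta=1/(nk)$ and round upward:
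$$\bar q_t(b)=\eta\big(1+\lfloor q_t(b)/\eta\rfloor\big).$$
Then $\bar q_t(b)$ takes one of $nk+1$ values, $\bar q_t(b)\ge\max\{q_t(b),\eta\}$, and $\|\bar q_t-q_t\|_1\le1/n$. The code $Q$ uses the conditional probabilities $\bar q_t/\|\bar q_t\|_1$.

For nonnegative vectors let
$$\Delta(u,v)=\sum_b\frac{(u_b-v_b)^2}{u_b+v_b},\qquad 0/0=0.$$
This function is jointly convex and at most $\|u-v\|_1$. It lies between $\|\sqrt u-\sqrt v\|_2^2$ and twice that quantity. Consequently,
$$\Delta(u,w)\le4\Delta(u,v)+4\Delta(v,w).\tag{1}$$

For the analysis, fix $\mu=\mu_\theta$ with $P\ge p\mu$, and write
$$\Delta_t=\Delta(\theta_{\kappa(x^{t-1})},\bar q_t)\le3,\qquad F(q)=\mathbf E_\mu\sum_t\Delta_t .$$

**Lemma 6.** $D(\mu\|Q)\le6\log(nk)\,F(q)$.

*Proof.* Since $\ln\|\bar q_t\|_1\le\|\bar q_t\|_1-1$, the divergence at one position, in nats, is at most
$$\sum_b\bar q_t(b)\,(\rho_b\ln\rho_b-\rho_b+1),\qquad\rho_b=\theta_s(b)/\bar q_t(b)\le nk.$$
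For $\rho\le2$, the term in parentheses is at most $(\rho-1)^2\le3(\rho-1)^2/(\rho+1)$. For $2\le\rho\le nk$, it is at most $\rho\ln(nk)\le6\ln(nk)(\rho-1)^2/(\rho+1)$. The sum is therefore at most $6\ln(nk)\Delta_t$. Apply the chain rule. ∎

### B. Anchors, gates and tests

An *anchor* $\alpha$ consists of a set of slots $\operatorname{dom}\alpha\subseteq\mathcal S\times[n]$ and, for each slot $z$ in it, a nonnegative vector $\alpha(z)$ of total mass at most 2. Its error, which the algorithm does not know, is
$$A(\alpha)=\sum_{(s,m)\in\operatorname{dom}\alpha}\Delta(\theta_s,\alpha(s,m))\le3nS .$$

For an anchor $\alpha$ and a threshold $u\in\{1,\dots,4n\}$, define a *gate* by
$$\sigma_t=\mathbf 1\{z_t\in\operatorname{dom}\alpha,\ G_{t-1}\le u\},\qquad G_t=\sum_{j\le t:\ z_j\in\operatorname{dom}\alpha}\Delta(\alpha(z_j),\bar q_j).$$
The gate closes once the predictor has disagreed with the anchor by more than $u$. We also include the *open gate* $\sigma_t\equiv1$. Every $\sigma_t$ is determined by $x^{t-1}$ and $q_1,\dots,q_{t-1}$.

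For a fixed gate, the *features* at time $t$ are
$$a_{t,s,b,g}=\sigma_t\mathbf 1\{\kappa(x^{t-1})=s,\ \bar q_t(b)=g\},\qquad e_{t,s,b,g}=a_{t,s,b,g}\big(\mathbf 1\{x_t=b\}-q_t(b)\big).$$
Over all times there are $O(M^2)$ features, each with values in $[-1,1]$. A *test* at time $t$ is a product of one $e_{t,s,b,g}$ and at most $2r-1$ features of the same gate from earlier times, with repetitions allowed. A predictor is *$\varepsilon$-calibrated* for a list of anchors if every test of every gate has $P$-mean at most $\varepsilon$ in absolute value.

**Lemma 7.** *For a list of $J$ anchors, an $\varepsilon$-calibrated predictor can be found with statistical queries of tolerance $\varepsilon/4$. The number of queries, the running time and the time to evaluate the predictor are at most $(J+1)\varepsilon^{-O(1)}M^{O(r)}$.*

*Proof.* Construct $q_1,\dots,q_n$ in order, starting each from the uniform distribution. Changing $q_t$ does not affect earlier tests.

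Each test at time $t$ has the form $f(x^{t-1})(\mathbf 1\{x_t=b\}-q_t(b))$ with $|f|\le1$, where $f$ is evaluated with the current $q_t$. Query all of these tests. If every answer has absolute value below $3\varepsilon/4$, move on to time $t+1$.

Otherwise some test has mean at least $\varepsilon/2$, after changing the sign of $f$ if necessary. Add $(\varepsilon/2)f$ to coordinate $b$ of $q_t$ and project onto the simplex. Writing $\mathbf 1_b$ for a unit vector, this lowers $\mathbf E_P\|\mathbf 1_{X_t}-q_t\|_2^2$ by at least $\varepsilon^2/4$. Round the result to a probability vector with $O(\log(k/\varepsilon))$ bits per entry, which gives back at most $\varepsilon^2/8$. Then query again.

The squared loss starts below 1, so there are at most $8/\varepsilon^2$ updates per position. The predictor is evaluated on a packet by replaying the stored updates in order. ∎

### C. Calibration controls a high moment

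Fix a gate. At time $t$, with $s=\kappa(x^{t-1})$, put
$$h_t(b)=\frac{\theta_s(b)-\bar q_t(b)}{\theta_s(b)+\bar q_t(b)}\in[-1,1],$$
$$\xi_t=\sigma_t\sum_bh_t(b)\big(\mathbf 1\{x_t=b\}-q_t(b)\big),\qquad Y_t=\sum_{j\le t}\xi_j,\qquad V_t=\sum_{j\le t}\sigma_j\Delta_j .$$
If the predictor were the true conditional law of the packets, $Y$ would be a martingale with variance at most $V$. The next lemma shows that calibration suffices for the corresponding moment bound. Its proof uses a polynomial potential, in the manner of Burkholder's method for martingale inequalities.

**Lemma 8.** *There is an absolute constant $C$ such that the following holds for every $M^{-Cr}$-calibrated predictor. If $18r\le v\le200M$ and $V_n\le v$ on every packet, then*
$$\mathbf E_PY_n^{2r}\le2(208rv)^r .$$

*Proof.* Define $\zeta_t$ as $\xi_t$, but with $h_t^2$ in place of $h_t$. Since $\sum_bq_t(b)h_t(b)^2\le\Delta_t$,
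$$\xi_t^2\le2\sigma_th_t(x_t)^2+2\sigma_t\sum_bq_t(b)h_t(b)^2\le2\zeta_t+4\sigma_t\Delta_t.\tag{2}$$

Consider the potential
$$W_t=Y_t^2+104r(2v-V_t)\ \ge\ Y_t^2+104rv .$$
Abbreviate $W=W_{t-1}$ and $Y=Y_{t-1}$. The increment of the potential is
$$\delta=2Y\xi_t+\xi_t^2-104r\sigma_t\Delta_t .$$
From $|\xi_t|\le2$, $\Delta_t\le3$ and $v\ge18r$, we get
$$\frac{|\delta|}{W}\le\frac{2}{\sqrt{104rv}}+\frac{4+312r}{104rv}\le\frac1r,$$
$$\frac{r\delta^2}{W}\le\frac{3r\big(4Y^2\xi_t^2+4\xi_t^2+3(104r)^2\sigma_t\Delta_t\big)}{W}\le(12r+1)\xi_t^2+52r\sigma_t\Delta_t .$$
For $|w|\le1/r$ we have $(1+w)^r\le1+rw+r^2w^2$. Using this, then $12r+2\le13r$, and then (2), we obtain on every packet
$$
\begin{aligned}
W_t^r-W^r&\le rW^{r-1}\big(\delta+r\delta^2/W\big)\\
&\le rW^{r-1}\big(2Y\xi_t+13r\xi_t^2-52r\sigma_t\Delta_t\big)\\
&\le rW^{r-1}\big(2Y\xi_t+26r\zeta_t\big).
\end{aligned}\tag{3}
$$

The number $h_t(b)$ depends only on $(s,b,\bar q_t(b))$, and so does the $b$-th summand of $\Delta_t$. Hence $Y_{t-1}$ and $V_{t-1}$ are linear combinations of features from times before $t$. Likewise, $\xi_t$ and $\zeta_t$ are linear combinations of the $e_{t,s,b,g}$. All these coefficients are deterministic and at most 2 in absolute value.

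The last line of (3) is therefore a linear combination of tests, and the absolute values of its coefficients sum to $M^{O(r)}$. For $C$ large enough, its $P$-mean is at most $1/n$. Summing over $t$ gives
$$\mathbf E_PY_n^{2r}\le\mathbf E_PW_n^r\le(208rv)^r+1.\qquad∎$$

From now on, "calibrated" means $M^{-Cr}$-calibrated.

### D. An anchor reduces the loss to the square root of its error

**Lemma 9.** *Let $q$ be calibrated for a list of anchors. Then $F(q)=O(\sqrt{n\Lambda})$. Moreover, for each anchor $\alpha$ in the list, the loss $L=\sum_{t:\,z_t\in\operatorname{dom}\alpha}\Delta_t$ satisfies*
$$\mathbf E_\mu L=O\big(\Lambda+\sqrt{\Lambda A(\alpha)}\big).$$

*Proof.* Write $A=A(\alpha)$. Fix a level $\lambda$ with $4r\le\lambda\le3n$, and use the gate of $\alpha$ with threshold $u=\min\{4n,\lceil4A+8\lambda\rceil\}$.

The increments of $G$ are at most 4, and the slots of a packet are distinct. By (1), on every packet, whatever its origin,
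$$V_n\le4A+4(u+4)\le v:=20A+42\lambda .$$
This $v$ lies in the range required by Lemma 8. Markov's inequality and $\mu\le P/p$ give
$$\mu(Y_n\ge\lambda/2)\le2\big(832\Lambda v/\lambda^2\big)^r.\tag{4}$$

Under $\mu$, the conditional mean of $\xi_t$ is
$$\sigma_t\sum_bh_t(b)\big(\theta_s(b)-q_t(b)\big)\ge\sigma_t\Delta_t-1/n .$$
Its conditional variance is at most $\sigma_t\sum_b\theta_s(b)h_t(b)^2\le\sigma_t\Delta_t$. Hence $Y_n\ge V_n-1+B_n$, where $B$ is a $\mu$-martingale with increments bounded by 2 and predictable variance at most $V_n$.

Freedman's inequality [18] bounds the probability that such a martingale falls to $-a$, with predictable variance at most $w$, by $\exp\{-a^2/(2w+4a/3)\}$. Thus
$$\mu(B_n\le-\lambda/4,\ V_n\le2\lambda)\le e^{-\lambda/70}.\tag{5}$$

Suppose now that $\lambda\le L<2\lambda$. By (1), $G_n\le\min\{4n,\,4A+4L\}\le u$. The gate therefore never closes, and $V_n=L$. Outside the event in (5), we get $Y_n\ge\lambda-1-\lambda/4\ge\lambda/2$. Combining (4) and (5),
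$$\mu(\lambda\le L<2\lambda)\le2\Big(\frac{832\Lambda(20A+42\lambda)}{\lambda^2}\Big)^r+e^{-\lambda/70}.$$
For $\lambda>3n$ the left side is zero.

Let $\lambda_0$ be a sufficiently large constant times $\Lambda+\sqrt{\Lambda A}$. At $\lambda=2^j\lambda_0$, the fraction in parentheses is at most $2^{-j}$. Since $r\ge2$,
$$\mathbf E_\mu L\le\lambda_0+\sum_{j\ge0}2^{j+1}\lambda_0\big(2\cdot4^{-j}+e^{-2^j\lambda_0/70}\big)=O(\lambda_0).$$

For the open gate, $V_n=\sum_t\Delta_t\le3n$. The same argument with $v=21n$ gives $F(q)=O(\Lambda+\sqrt{n\Lambda})$. Together with $F(q)\le3n$, this yields $F(q)=O(\sqrt{n\Lambda})$. ∎

### E. Proof of Theorem 1 and Corollary 2

The algorithm starts from the uniform predictor and performs $\lceil\log3n\rceil$ rounds. Let $c$ be a sufficiently large absolute constant. Given the current predictor $q$, one round consists of three steps.

1. Take $2N^{c+1}$ unused packets from the memory.
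2. Turn each such packet $y$ into an anchor $\alpha_y$. Its domain is $\{(s,m):m\le\min(n,2N_s(y))\}$. Its value $\alpha_y(s,m)$ is the rounded prediction that $q$ makes at the $\lceil m/2\rceil$-th occurrence of $s$ in $y$.
3. Use Lemma 7 to train a new predictor $q'$ that is calibrated for these anchors. Answer each query by an average over unused packets.

By Hoeffding's inequality, $N^{O(1)}M^{O(r)}$ packets suffice to answer all queries within the tolerance, except with probability $2^{-N-1}$. The time bound follows from Lemma 7.

Each position of $y$ supplies at most two slots of $\alpha_y$. Therefore
$$A(\alpha_y)\le2\sum_t\Delta_t(y)\le6n,\qquad\mathbf E_{y\sim\mu}A(\alpha_y)\le2F(q).$$
Also, for $y\sim\mu$, each $\gamma$-covered slot lies in $\operatorname{dom}\alpha_y$ with probability at least $\gamma$.

Since $P\ge p\mu$, each packet may be regarded as drawn from $\mu$ with probability $p\ge1/N$. The packets of a round are independent of $q$. Hoeffding's inequality and a union bound show that, except with probability $2^{-N-1}$, every round contains $N^c$ packets from $\mu$ whose anchors have two properties:

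- their average error is at most $2F(q)+1$;
- every $\gamma$-covered slot belongs to at least a fraction $\gamma/2$ of their domains.

Apply Lemma 9 to $q'$ and average over these anchors, using concavity of the square root. An uncovered position contributes at most 3 to the loss. We obtain
$$
\begin{aligned}
F(q')&\le3U_\gamma(\mu)+\frac{O\big(\Lambda+\sqrt{\Lambda F(q)}\big)}{\gamma}\\
&\le\frac{F(q)}2+3U_\gamma(\mu)+O\Big(\frac{\Lambda}{\gamma^2}\Big).
\end{aligned}\tag{6}
$$
Initially $F\le3n$, so the final predictor has $F=O(U_\gamma(\mu)+\Lambda/\gamma^2)$. By Lemma 9 it also has $F=O(\sqrt{n\Lambda})$. Lemma 6 completes the proof of Theorem 1.

For Corollary 2, apply Theorem 1 to every source with $p_i\ge1/(nK)$. The other sources have total weight at most $1/n$, so by Lemma 6 they contribute at most $18\log(nk)$. Finally, use
$$\sum_ip_i\,rp_i^{-1/r}\le rK^{1/r}$$
and concavity of the square root. ∎

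### F. Proof of Theorem 3

Take $N=MK$ and consider a source of weight $p\ge1/N$. Step 3 already uses only statistical queries. We replace Steps 1 and 2 by a query procedure that outputs $N^{O(1)}$ anchors, each defined on all the slots $(t,1)$. It suffices that, with high probability, one of them has error $O(F(q)+1)$. Then (6) holds with $\gamma=1$ and $U_1=0$, and the rest of the proof is unchanged.

Let
$$\Phi(x)=\big(\sqrt{\bar q_t(b)}\big)_{t,b},\qquad\Phi^*=\big(\sqrt{\theta_t(b)}\big)_{t,b}.$$
The procedure tries every integer $\omega^2\le6n$, so we may assume $\omega^2=\lceil2F(q)\rceil$. Call $x$ *near* if $\|\Phi(x)-\Phi^*\|_2\le\omega$, and *far* if this distance is at least $10\omega$. By Markov's inequality, near packets have $P$-probability at least $p/2$.

We use a parity version of the locality-sensitive hash of [19]. For a standard Gaussian vector $g$ and an independent uniform $\beta\in[0,1]$, map a vector $\Phi$ to the bit
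$$\big\lfloor\langle g,\Phi\rangle/(10\omega)+\beta\big\rfloor\bmod2 .$$
Two vectors at distance $10\omega\rho$ receive different bits with probability $\mathbf E\operatorname{dist}(\rho Z,2\mathbb Z)$, where $Z$ is standard normal. For $\rho\le0.1$ this is at most $0.1$. For $\rho\ge1$, the Fourier series of the triangular wave shows that it equals
$$\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}e^{-\pi^2j^2\rho^2/2}>0.49 .$$

Draw $m=\lceil C'\log N\rceil$ independent hash functions, with $C'$ a large constant. For each $z\in\{0,1\}^m$, define the *cell* of $z$ as the set of packets whose hash is within Hamming distance $m/4$ of $z$.

Consider the cell for which $z$ is the hash of $\Phi^*$. By Hoeffding's inequality, a given near packet falls outside it with probability at most $N^{-10}$. The same bound holds for a given far packet falling inside it. So, with probability at least $1/2$ over the hash functions, the misplaced packets have total $P$-probability at most $2N^{-10}$.

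In that event the cell has probability at least $1/(4N)$, and far packets form at most a fraction $8N^{-9}$ of it. Let $\alpha(t,1)$ be the conditional mean of $\bar q_t$ on the cell. By convexity of $\Delta$,
$$A(\alpha)\le200\omega^2+24nN^{-9}=O(F(q)+1).$$

The procedure estimates this conditional mean for each of the $2^m=N^{O(1)}$ cells whose estimated probability is at least $1/(8N)$. It then projects each estimated vector onto the nonnegative vectors of mass at most 2. Queries of tolerance $N^{-O(1)}$ make the total $\ell_1$ error at most 1, which by (1) preserves the bound on $A(\alpha)$. Repeating with $2N$ independent choices of hash functions makes the failure probability over all rounds at most $2^{-N}$. ∎

## VI. Proof of the Converse

We hide a noisy codeword among fair bits. The label identifies the codeword, while every set of $r$ positions is uniformly distributed.

### A. The sources

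Put $\ell=\lfloor rK^{1/r}/4\rfloor$ and $m=\lfloor\log K\rfloor$. Then $\ell\ge4r\ge8$, $\ell\ge rK^{1/r}/5$ and $\ell\le n^{1/4}$. Moreover,
$$\sum_{j\le r}\binom\ell j\le(e\ell/r)^r\le(e/4)^rK\le K/2<2^m .$$
We can therefore choose $g_1,\dots,g_\ell\in\mathbb F_2^m$ greedily so that any $r$ of them are linearly independent. This is the Gilbert–Varshamov construction.

For an injection $J:[\ell]\to[n]$ and a vector $z\in\mathbb F_2^m$, define a product source $\mu_{J,z}$ as follows. The bit at position $J(u)$ equals $\langle z,g_u\rangle$ with probability $3/4$, and all other bits are fair. Let $P_J$ be the uniform mixture of these $2^m\le K$ sources. Each of them has entropy $n-c_0\ell$, where $c_0=1-H(1/4)>0.188$ and $H(1/4)$ is the binary entropy of $1/4$.

Let $\nu$ be the uniform distribution on $\{0,1\}^n$, and let $\chi_I(x)=(-1)^{\sum_{t\in I}x_t}$. Expanding the product and averaging over $z$ gives
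$$\frac{P_J}{\nu}=\sum_{I\subseteq[\ell]:\ \sum_{u\in I}g_u=0}2^{-|I|}\chi_{J(I)} .$$
Every nonempty $I$ in this sum has more than $r$ elements.

### B. A query reveals little

Take $J$ uniformly at random. Let $\varphi$ satisfy $\mathbf E_\nu\varphi^2\le1$, and put $\Psi(J)=\mathbf E_{P_J}\varphi-\mathbf E_\nu\varphi$.

For fixed $I$, the set $J(I)$ is uniform among sets of its size. By Parseval's identity, $\mathbf E_J\,\hat\varphi(J(I))^2\le\binom n{|I|}^{-1}$. Now use Minkowski's inequality, together with $\binom nw\ge(n/w)^w$ and $w!\ge w^{w/2}$:
$$
(\mathbf E_J\Psi^2)^{1/2}\le\sum_{w=r+1}^{\ell}2^{-w}\binom\ell w\binom nw^{-1/2}\le\sum_{w>r}\Big(\frac{\ell}{2\sqrt n}\Big)^w\le\frac{n^{-r/4}}4 .\tag{7}
$$
By Chebyshev's inequality, $|\Psi(J)|>n^{-r/8}$ has probability at most $n^{-r/4}/16$.

Let the oracle answer $\mathbf E_\nu\varphi$ whenever this is within the tolerance, and answer exactly otherwise. Fix the algorithm's random choices. Let $Q_0$ be its output when every answer is $\mathbf E_\nu\varphi$, and let $\mathcal J$ be the set of injections for which all those answers are valid. A union bound over the $n^{r/4}$ queries gives $\Pr(J\in\mathcal J)\ge15/16$. For each $J\in\mathcal J$, the algorithm outputs $Q_0$.

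### C. No single code serves these sources

Let $\bar P$ be the average of $P_J$ over $J\in\mathcal J$. Inequality (7) holds for every $\varphi$ of unit norm. By Cauchy–Schwarz and duality,
$$\|\bar P/\nu-1\|_{L^2(\nu)}\le\sqrt{16/15}\;n^{-r/4}/4<0.01 .$$
Hence $D(\bar P\|\nu)<0.01$, so the entropy of $\bar P$ exceeds $n-0.01$. The average redundancy of $Q_0$ over $\mathcal J$ is then
$$\mathbf E_{\bar P}\log\frac1{Q_0(X)}-(n-c_0\ell)\ \ge\ c_0\ell-0.01 .$$

Redundancy is nonnegative. Averaging over all $J$ and over the algorithm's random choices therefore gives at least
$$\tfrac{15}{16}(c_0\ell-0.01)\ge\ell/6\ge rK^{1/r}/30 .$$
Some $J$ attains this bound, which proves the first claim of Theorem 4.

### D. Stationary Markov sources

Use the alphabet $\mathbb Z_n\times\{0,1\}$. From state $(t,b)$, move to $(t+1,b')$, where $b'$ has the law of bit $t+1$ under $\mu_{J,z}$. This chain is irreducible. Started from its stationary distribution, it produces a packet equivalent to a sample of $\mu_{J,z}$ together with an independent uniform starting phase.

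Averaging a query over the phase turns it into a query about the product mixture. By data processing, a code for the Markov packets yields a code for the product packets with no larger redundancy. So the lower bound carries over.

Each state serves as a context at most once per packet. It does so with probability at least $(1-1/n)/4\ge1/5$, and the initial context always occurs. Hence $U_{1/5}=0$. ∎

## VII. Conclusion

With labels, a polynomial-size memory reduces the redundancy of a compound source to about $\log K$ bits per packet. Without labels, polynomial time achieves $O(K^\varepsilon\log nk)$ for all product sources, and for all context-based sources with coverage. Statistical query schemes cannot in general improve on a power of $K$. For product sources, the tradeoff between their resources and their redundancy is $n^{\Theta(r)}$ against $rK^{1/r}$, up to a logarithmic factor.

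These results have three limits.

- The converse is unconditional, but it concerns statistical query algorithms only.
- The converse is a worst-case statement, and its Markov instances are periodic. It does not rule out better schemes for stationary sources that mix rapidly.
- Without coverage, we obtain only a bound of order $\sqrt n$ in the packet length, up to a logarithm. We leave open whether the coverage condition can be removed for all Markov sources.

## References

[1] A. Beirami, M. Sardari and F. Fekri, "Results on the fundamental gain of memory-assisted universal source coding," ISIT, 2012. arXiv:1205.4338.

[2] A. Beirami, L. Huang, M. Sardari and F. Fekri, "Universal compression of a mixture of parametric sources with side information," arXiv:1411.7607.

[3] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

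[4] J. Feldman, R. O'Donnell and R. Servedio, "Learning mixtures of product distributions over discrete domains," *SIAM J. Comput.*, 2008.

[5] S. Chen and A. Moitra, "Beyond the low-degree algorithm: mixtures of subcubes and their applications," STOC, 2019.

[6] R. Gupta, R. Kumar and S. Vassilvitskii, "On mixtures of Markov chains," NIPS, 2016.

[7] C. Kausik, K. Tan and A. Tewari, "Learning mixtures of Markov chains and MDPs," ICML, 2023.

[8] F. Cicalese and E. Laber, "Information theoretical clustering is hard to approximate," arXiv:1812.07075.

[9] P. Kothari, J. Steinhardt and D. Steurer, "Robust moment estimation and improved clustering via sum of squares," STOC, 2018.

[10] S. Hopkins and J. Li, "Mixture models, robustness, and sum of squares proofs," STOC, 2018.

[11] I. Diakonikolas, D. Kane and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," STOC, 2018.

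[12] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," STOC, 2018.

[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," STOC, 1994.

[14] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time," STOC, 2022.

[15] Do Ngoc Tuan and Dao Quang Hiep, "Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures," arXiv:2611.36890.

[16] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[17] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum, "Multicalibration: calibration for the (computationally-identifiable) masses," ICML, 2018.

[18] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[19] M. Datar, N. Immorlica, P. Indyk and V. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," SoCG, 2004.
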